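# ONE-SCENARIO SADDLE POINTS IN UNCERTAIN MULTI-OBJECTIVE CONVEX OPTIMIZATION: HOW MANY WEIGHTS AND CONSTRAINTS MUST BE CHANGED?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much of a robust multi-objective convex program in $n$ variables must be changed before it has a saddle point using one worst-case scenario per objective and per constraint. The data are continuous and the decision and uncertainty sets are compact, but no concavity in the uncertain parameters is assumed. First, any weighted sum of the objectives has an exact saddle point over the nonempty robust feasible set after at most $n$ weights are lowered. The optimal error is determined when only $k<n$ weights may change. Second, under Slater's condition, the full Lagrangian has an exact saddle point after at most $n$ changes of weights and right-hand sides, at most $n-1$ of which concern right-hand sides. Every admissible division of the $n$ changes is forced by some example. Finally, if the problem is feasible and all tolerances are positive, relaxing at most $n-1$ constraints produces a quasi $\varepsilon$-weak saddle point without any constraint qualification, and this number is optimal.

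**Key words:** *robust multi-objective optimization, worst-case scenario, quasi weak saddle point, Shapley–Folkman lemma, colorful Carathéodory theorem*

**Mathematics Subject Classification:** *90C29, 90C46, 90C17, 52A35*

## 1 Introduction

A robust solution has to withstand all scenarios, yet its optimality is usually expressed through a single one. One selects a worst-case parameter for each objective and each constraint, and shows that the solution is optimal for the resulting deterministic problem. Such a selection supplies multipliers, a dual solution and a saddle point. Its existence depends on convexity properties of the uncertainty, which often fail, for instance for finite scenario sets.

For one objective, Beck and Ben-Tal [4] related the worst-case primal problem to the best-case dual. Jeyakumar and Li [14], Boţ et al. [5] and Dinh et al. [8] characterized when robust duality holds. For several objectives, Gong and Yu [11] obtained one-scenario optimality conditions and quasi $\varepsilon$-weak saddle points, assuming concavity of the objectives in their parameters and a closed convex cone constraint qualification. When convexity is missing, the standard tool is the Shapley–Folkman lemma [18], which gives error bounds [2, 6, 20]. Recently, Dey and Xu [7] showed that the error vanishes asymptotically under a smoothness condition, and Hübner [13] bounded from below the probability that it vanishes for random, partially convex problems.

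These estimates keep the problem fixed. We ask instead how many weights and right-hand sides must be changed to remove the error altogether. To our knowledge, this question has not been studied. For compact problems satisfying Slater's condition, the answer is $n$ changes in all, with at most $n-1$ of them on the constraints. These sharp bounds do not depend on the numbers of objectives, constraints or scenarios. The results produce some saddle point of the modified problem. They do not certify a prescribed solution, and the individual changes need not be small.

Section 2 fixes the notation and constructs the weight functions used in the proofs. Section 3 proves a variational inequality theorem for maps with nonconvex values and derives the sharp trade-off between changed weights and error. Section 4 treats objectives and constraints together and establishes the saddle point theorems.

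## 2 Notations and Preliminaries

Let $n\ge1$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $e_1,e_2,\dots$ for the unit vectors, $\operatorname{co}$ for the convex hull, and $s^+=\max\{s,0\}$. The normal cone to a convex set $X$ at $x$ is $N(x,X)$. Inequalities between vectors are componentwise.

We consider the problem

$$\text{(RUMCOP)}\qquad \min\ \phi(x)=(\phi_1(x),\dots,\phi_l(x))\quad\text{s.t.}\quad x\in C,\ \ G_j(x)\le0,\ \ j=1,\dots,m,$$

where

$$\phi_i(x)=\max_{u_i\in\mathcal U_i}f_i(x,u_i),\qquad G_j(x)=\max_{v_j\in\mathcal V_j}g_j(x,v_j).$$

Its feasible set is denoted by $\mathcal F$. *Throughout, $C\subset\mathbb R^n$ is nonempty, closed and convex, and $\mathcal U_i,\mathcal V_j$ are nonempty compact subsets of Euclidean spaces. The real functions $f_i$ and $g_j$ are continuous on $\mathbb R^n\times\mathcal U_i$ and $\mathbb R^n\times\mathcal V_j$, and convex in $x$.*

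Put $\mathcal U=\prod_i\mathcal U_i$ and $\mathcal V=\prod_j\mathcal V_j$. Let $\mathcal U_i(x)$ and $\mathcal V_j(x)$ be the sets of *worst-case scenarios* at $x$, where the above maxima are attained. Subdifferentials are taken in $x$, and we set

$$D_i(x)=\bigcup_{u_i\in\mathcal U_i(x)}\partial f_i(x,u_i),\qquad E_j(x)=\bigcup_{v_j\in\mathcal V_j(x)}\partial g_j(x,v_j).$$

These are nonempty subsets of $\partial\phi_i(x)$ and $\partial G_j(x)$, and they need not be convex. Their graphs over a compact set $X$ are compact. Indeed, every $a\in\partial f_i(x,u_i)$ satisfies $\|a\|\le\max_{z\in\mathbb B}f_i(x+z,u_i)-f_i(x,u_i)$, which is bounded on $X\times\mathcal U_i$. Closedness follows by passing to the limit in the subgradient inequality and in $f_i(x,u_i)=\phi_i(x)$. The same argument applies to $E_j$.

**Definition 2.1.** A triple $(\bar x,\bar u,\mu)\in\mathcal F\times\mathcal U\times\mathbb R^l_+$ is a *certificate with residual $r\ge0$* if $\bar u_i\in\mathcal U_i(\bar x)$ for all $i$ and

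$$\sum_{i=1}^l\mu_if_i(x,\bar u_i)\ge\sum_{i=1}^l\mu_if_i(\bar x,\bar u_i)-r\|x-\bar x\|,\qquad\forall x\in\mathcal F.\tag{2.1}$$

For $\varepsilon\in\mathbb R^l_+$, it is an *$\varepsilon$-certificate* if $\mu\neq0$ and one can take $r=\sum_i\mu_i\sqrt{\varepsilon_i}$.

After $\mu$ is normalized, an $\varepsilon$-certificate expresses the conditions of [11, Theorem 3.1]. It implies that $\bar x$ is quasi-weak robust $\varepsilon$-efficient, that is, no $x\in\mathcal F$ satisfies $\phi_i(x)<\phi_i(\bar x)-\sqrt{\varepsilon_i}\|x-\bar x\|$ for all $i$. If $r=0$, then $(\bar x,\bar u)$ is a saddle point of $\sum_i\mu_if_i(x,u_i)$ on $\mathcal F\times\mathcal U$.

**Definition 2.2.** The objectives have *uncertainty radii* $\rho\in\mathbb R^l_+$ if $f_i(x,u_i)=h_i(x)+q_i(x,u_i)$, where $h_i$ and $q_i(\cdot,u_i)$ are finite convex functions and $\partial q_i(x,u_i)\subset\rho_i\mathbb B$ on $\mathcal F\times\mathcal U_i$.

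If $\mathcal F$ is compact, such radii always exist, since one may take $h_i=0$.

By a *$\delta$-triangulation* of an $n$-dimensional cube $P$ we mean the barycentric subdivision of a finite triangulation of $P$ whose simplices have diameter at most $\delta$. Each vertex $p$ is the barycenter of a face of some dimension $d(p)\in\{0,\dots,n\}$, called its *type*. Distinct vertices of a simplex have distinct types. Let $\beta_p$ be the continuous function that is affine on each simplex, equals $1$ at $p$, and vanishes at all other vertices.

The next lemma is a weighted refinement of the Kolmogorov–Ostrand covering principle [15].

**Lemma 2.3.** *Fix a $\delta$-triangulation of $P$ and integers $Q\ge1$ and $0\le k\le n$. There are continuous functions $\pi_{ip}:P\to[0,1]$, indexed by $i=1,\dots,Q$ and the vertices $p$, such that $t_i:=\sum_p\pi_{ip}\le1$ and the following hold at every $x\in P$.*

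*(i) If $\pi_{ip}(x)>0$, then $p$ is a vertex of every simplex containing $x$.*

*(ii) At most $k$ indices satisfy $t_i(x)<1$.*

*(iii) At most $n-k$ indices $i$ have more than one positive $\pi_{ip}(x)$, and all these indices exceed $k$.*

*(iv) If $x$ lies in a simplex of dimension less than $n$, then at most $n-1$ indices satisfy $t_i(x)<1$.*

*Proof.* Put

$$\tau_d(x)=Q\sum_{d(p)<d}\beta_p(x),\qquad J_p(x)=[\tau_{d(p)}(x),\ \tau_{d(p)}(x)+Q\beta_p(x)].$$

We suppress $x$ from now on. We have $0=\tau_0\le\dots\le\tau_{n+1}=Q$. If $\beta_p>0$, then $J_p=[\tau_{d(p)},\tau_{d(p)+1}]$, and these intervals tile $[0,Q]$. Let $\omega_{ip}$ be the length of $J_p\cap[i-1,i]$. It is continuous in $x$, and $\sum_p\omega_{ip}=1$. Moreover,

$$\omega_{ip}>0,\quad\omega_{ip'}>0,\quad d(p')<d(p)\quad\Longrightarrow\quad\tau_{d(p)}\in(i-1,i),\tag{2.2}$$

because $i-1<\tau_{d(p')+1}\le\tau_{d(p)}<i$.

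For $i\le k$, let $W_i$ be the set of all vertices. For $i>k$, let $W_i$ be the set of vertices of type at most $k$. Define

$$\pi_{ip}=\begin{cases}\Big(\omega_{ip}-\displaystyle\sum_{p'\in W_i\setminus\{p\}}\omega_{ip'}\Big)^+,&p\in W_i,\\[2mm] \omega_{ip},&p\notin W_i.\end{cases}$$

These functions are continuous, and $0\le\pi_{ip}\le\omega_{ip}\le Q\beta_p$. This gives $t_i\le1$ and (i).

If $t_i<1$, then two vertices of $W_i$ have positive $\omega_{ip}$. By (2.2), the interval $(i-1,i)$ contains some $\tau_d$ with $1\le d\le n$, and we can take $d\le k$ when $i>k$. If $\tau_k\le k$, the latter is impossible, so only the indices $i\le k$ can have $t_i<1$. If $\tau_k>k$, then any $\tau_d\in(i-1,i)$ with $i\le k$ has $d<k$. In this case, for every $i$ with $t_i<1$, the interval $(i-1,i)$ contains one of $\tau_1,\dots,\tau_k$. Both cases give (ii).

At most one vertex of $W_i$ has $\pi_{ip}>0$. Hence, if two of the $\pi_{ip}$ are positive, then $i>k$ and one of the two vertices has type greater than $k$. By (2.2), the interval $(i-1,i)$ contains one of $\tau_{k+1},\dots,\tau_n$. This proves (iii).

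In the situation of (iv), some type is absent from the simplex, so $\tau_d=\tau_{d+1}$ for some $d\in\{0,\dots,n\}$. Thus $\tau_1,\dots,\tau_n$ take at most $n-1$ distinct values in $(0,Q)$, and (iv) follows. □

## 3 Approximate and Exact Optimality Conditions

We begin with an existence theorem that requires neither monotonicity nor convex values.

**Theorem 3.1.** *Let $X\subset\mathbb R^n$ be nonempty, compact and convex. Let $A_1,\dots,A_l:X\rightrightarrows\mathbb R^n$ have nonempty values and compact graphs, and let $k\in\{0,\dots,n\}$. Then there are $\bar x\in X$, $\bar t\in[0,1]^l$ and $a_i\in\operatorname{co}A_i(\bar x)$ such that*

$$0\in\sum_{i=1}^l\bar t_ia_i+N(\bar x,X),$$

*at most $k$ of the $\bar t_i$ are less than $1$, and $a_i\in A_i(\bar x)$ for all $i$ outside a set $I\subset\{k+1,\dots,l\}$ with $|I|\le n-k$.*

*Proof.* Let $\Pi$ be the projection onto $X$. Take a $\delta$-triangulation of a cube containing $X$, and apply Lemma 2.3 with $Q=l$. For each vertex $p$ choose $a_{ip}\in A_i(\Pi(p))$, and set

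$$V(x)=\sum_{i=1}^l\sum_p\pi_{ip}(x)a_{ip}.$$

By Brouwer's theorem, $x\mapsto\Pi(x-V(x))$ has a fixed point $x^\delta\in X$. Equivalently,

$$0\in V(x^\delta)+N(x^\delta,X).\tag{3.1}$$

Let $p_0,\dots,p_n$ be the vertices of an $n$-simplex containing $x^\delta$. Only these vertices contribute to $V(x^\delta)$, and $\|\Pi(p_d)-x^\delta\|\le\delta$.

Along a suitable sequence $\delta\to0$, we have

$$x^\delta\to\bar x,\qquad\pi_{ip_d}(x^\delta)\to\alpha_{id},\qquad a_{ip_d}\to a_i^d\in A_i(\bar x),$$

and the exceptional index sets in Lemma 2.3(ii) and (iii) at $x^\delta$ are fixed sets $I'$ and $I$. Put $\bar t_i=\sum_d\alpha_{id}$. If $\bar t_i>0$, put $a_i=\bar t_i^{-1}\sum_d\alpha_{id}a_i^d$. Otherwise choose any $a_i\in A_i(\bar x)$.

For $i\notin I'$ we have $\bar t_i=1$. For $i\notin I$, at most one $\alpha_{id}$ is positive, so $a_i\in A_i(\bar x)$. Since $N(\cdot,X)$ has closed graph, the required inclusion follows from (3.1). □

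**Remark 3.2.** For $k=0$, the theorem follows from Kakutani's theorem and the Shapley–Folkman lemma. For $k=n$ and $l=n+1$, it is a colorful fixed point statement of the kind in Gale [10], Su [19] and Frick and Zerbib [9], and the usual argument with colored triangulations suffices. The additional content is that, for arbitrary $l$, all but $k$ coefficients keep their prescribed value, while only $n-k$ summands are convexified.

For example, let $Y_i\subset\mathbb R^n$ be compact with $0\in\operatorname{co}Y_i$. Take $k=n$, $X=\mathbb B$ and $A_i(x)=\operatorname{argmax}_{y\in Y_i}\langle y,x\rangle$. Then $\sum_i\bar t_ia_i=-\nu\bar x$ with $\nu\ge0$, while $\langle a_i,\bar x\rangle\ge0$. Hence $\sum_i\bar t_ia_i=0$, with $a_i\in Y_i$ and all but at most $n$ coefficients equal to $1$. The case $l=n+1$ is Bárány's colorful Carathéodory theorem [3], for which other topological proofs are given in [9, 16].

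We now apply Theorem 3.1 to the robust problem.

**Theorem 3.3.** *Let $\mathcal F$ be nonempty and compact, and let the objectives have uncertainty radii $\rho$. Given $w\in\mathbb R^l_+$, number the objectives so that $w_1\rho_1\ge\dots\ge w_l\rho_l$. For $k\in\{0,\dots,n\}$ put*

$$r_k=\Big(\sum_{i=k+1}^{\min\{n,l\}}w_i^2\rho_i^2\Big)^{1/2},$$

*where an empty sum is zero. Then there are $\bar x\in\mathcal F$, $\bar u_i\in\mathcal U_i(\bar x)$ and $0\le\mu\le w$, with $\mu_i\ne w_i$ for at most $k$ indices, such that*

$$0\in\sum_{i=1}^l\mu_i\partial f_i(\bar x,\bar u_i)+r_k\mathbb B+N(\bar x,\mathcal F).\tag{3.2}$$

*Thus $(\bar x,\bar u,\mu)$ is a certificate with residual $r_k$. In particular, lowering at most $n$ weights gives residual zero.*

*Proof.* Apply Theorem 3.1 with $X=\mathcal F$ and $A_i=w_iD_i$, and put $\mu_i=\bar t_iw_i$. We obtain

$$0\in\sum_i\mu_i\xi_i+N(\bar x,\mathcal F),$$

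where $\xi_i\in D_i(\bar x)$ for $i\notin I$, and $\xi_i\in\operatorname{co}D_i(\bar x)$ for $i\in I$.

The terms in $I$ are rounded by the probabilistic argument of Cassels [6]. By the sum rule for finite convex functions [17, Theorem 23.8],

$$D_i(\bar x)=\partial h_i(\bar x)+Y_i,\qquad Y_i:=\bigcup_{u_i\in\mathcal U_i(\bar x)}\partial q_i(\bar x,u_i)\subset\rho_i\mathbb B.$$

For $i\in I$ we can therefore write $\xi_i=\eta_i+\bar\zeta_i$, with $\eta_i\in\partial h_i(\bar x)$ and $\bar\zeta_i\in\operatorname{co}Y_i$. Choose independent, finitely supported random vectors $\zeta_i\in Y_i$ with means $\bar\zeta_i$. Since $I\subset\{k+1,\dots,l\}$ and $|I|\le n-k$,

$$\mathbb E\Big\|\sum_{i\in I}\mu_i(\zeta_i-\bar\zeta_i)\Big\|^2=\sum_{i\in I}\mu_i^2\,\mathbb E\|\zeta_i-\bar\zeta_i\|^2\le\sum_{i\in I}w_i^2\rho_i^2\le r_k^2.$$

Fix an outcome for which the norm is at most $r_k$, and replace $\xi_i$ by $\eta_i+\zeta_i\in D_i(\bar x)$ for $i\in I$. For every $i$, choose $\bar u_i\in\mathcal U_i(\bar x)$ with $\xi_i\in\partial f_i(\bar x,\bar u_i)$. This gives (3.2), and the subgradient inequality gives (2.1). □

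Our examples use the function

$$\psi(s,u)=us+u^2-1,\qquad s\in\mathbb R,\quad u\in[-1,1].$$

Its maximum over $u$ is $|s|$, attained exactly when $|u|=1$ and $us\ge0$. Thus the examples have convex uncertainty sets, as in [11].

**Example 3.4.** The bound $r_k$ is optimal for all $n,l,k,w,\rho$, even if weights may also be raised. Let $\mathcal F=[-1,1]^n$. Put $f_i(x,u_i)=\rho_i\psi(x_i,u_i)$ for $i\le\min\{n,l\}$, and $f_i=0$ for $i>n$.

For a certificate with residual $r$, the affine function $\sum_i\mu_if_i(\cdot,\bar u_i)$ has gradient $c=\sum_{i\le\min\{n,l\}}\mu_i\rho_i\bar u_ie_i$. Since $c_i\bar x_i\ge0$ for every coordinate, $\bar x-sc\in\mathcal F$ for small $s>0$. Hence (2.1) gives

$$r\ge\|c\|=\Big(\sum_{i\le\min\{n,l\}}\mu_i^2\rho_i^2\Big)^{1/2}.\tag{3.3}$$

If $\mu$ differs from $w$ in at most $k$ coordinates, the right-hand side is at least $r_k$.

When the weights are left free, we obtain the exact range in which the conditions of [11, Theorem 3.1] remain solvable without concavity.

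**Corollary 3.5.** *Fix $n$, $l$, $\varepsilon\in\mathbb R^l_+$ and positive $\rho_1,\dots,\rho_l$. Every problem with nonempty compact $\mathcal F$ and uncertainty radii $\rho$ has an $\varepsilon$-certificate if and only if*

$$l>n\qquad\text{or}\qquad\sum_{i=1}^l\frac{\varepsilon_i}{\rho_i^2}\ge1.$$

*Proof.* Denote the sum by $s$. If $l>n$, apply Theorem 3.3 with $w=(1,\dots,1)$ and $k=n$. The residual is zero and $\mu\ne0$. If $s\ge1$, take $k=0$ and $w_i=\sqrt{\varepsilon_i}/\rho_i^2$. Then $r_0\le\sqrt s\le s=\sum_iw_i\sqrt{\varepsilon_i}$.

If $l\le n$ and $s<1$, consider Example 3.4. For $\mu\ne0$, the Cauchy–Schwarz inequality gives $\sum_i\mu_i\sqrt{\varepsilon_i}\le\sqrt s\,\|c\|<\|c\|$. By (3.3), there is no $\varepsilon$-certificate. □

**Remark 3.6.** The case $k=0$ of Theorem 3.3 is the Shapley–Folkman–Starr estimate [6, 18]. The second alternative in Corollary 3.5 uses only this case, and is related to the dimension-free colorful Carathéodory theorem [1]. For $k>0$, Theorem 3.3 improves on deleting $k$ objectives and applying the classical estimate. When $l\ge2n$ and all $w_i\rho_i=1$, that procedure gives $\sqrt n$ for every $k\le n$, whereas $r_k=\sqrt{n-k}$.

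**Remark 3.7.** Suppose that $l>n$, all $w_i>0$, and each $\phi_i$ has bounded sublevel sets in $\mathcal F\neq\emptyset$. Then the case $k=n$ of Theorem 3.3 holds without compactness of $\mathcal F$. Indeed, fix $z\in\mathcal F$ and apply it on $\mathcal F\cap R\mathbb B$ with $R\ge\|z\|$. Since $\mu\ne0$, (2.1) gives $\phi_i(\bar x)\le\phi_i(z)$ for some $i$. Thus $\|\bar x\|<R$ for large $R$, and (2.1) extends to $\mathcal F$ by convexity.

This yields an exact counterpart of the duality gap bounds in [2, 20]. Let $l>n$, and let each compact set $\mathcal U_i\subset\mathbb R\times\mathbb R^n$ contain a pair $(c,a)$ with all coordinates of $a$ negative. Then for some $\mu\in[0,1]^l$ with at most $n$ entries different from $1$, the program

$$\max\Big\{\sum_i\mu_ic_i:\ \sum_i\mu_ia_i\le0,\ (c_i,a_i)\in\mathcal U_i\Big\}$$

has no Lagrangian duality gap. To see this, take $\mathcal F=\mathbb R^n_+$ and $f_i(x,(c,a))=c-\langle a,x\rangle$. Inequality (2.1) with $r=0$ gives $\sum_i\mu_i\bar a_i\le0$ and $\langle\sum_i\mu_i\bar a_i,\bar x\rangle=0$. Hence $\sum_i\mu_i\bar c_i$ equals the value $\sum_i\mu_i\phi_i(\bar x)$ of the dual function.

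## 4 Exact and Approximate Weak Saddle Point Theorems

In Section 3 the constraints entered only through $\mathcal F$. We now require a single scenario for each of them as well. Let $f_0:\mathbb R^n\to\mathbb R$ be a convex function, possibly zero, whose weight is never changed. For $\mu\in\mathbb R^l_+$ and $b\in\mathbb R^m$, define

$$\mathcal L_{\mu,b}(x;u,v,\lambda)=f_0(x)+\sum_{i=1}^l\mu_if_i(x,u_i)+\sum_{j=1}^m\lambda_j\big(g_j(x,v_j)-b_j\big).$$

A *saddle point* is a point $(\bar x;\bar u,\bar v,\bar\lambda)\in C\times\mathcal U\times\mathcal V\times\mathbb R^m_+$ such that

$$\mathcal L_{\mu,b}(\bar x;u,v,\lambda)\le\mathcal L_{\mu,b}(\bar x;\bar u,\bar v,\bar\lambda)\le\mathcal L_{\mu,b}(x;\bar u,\bar v,\bar\lambda)\tag{4.1}$$

for all $(x;u,v,\lambda)$ in the same set. The left inequality is equivalent to the conditions, for all $i$ and $j$,

$$G_j(\bar x)\le b_j,\qquad\bar\lambda_j>0\Rightarrow g_j(\bar x,\bar v_j)=G_j(\bar x)=b_j,\qquad\mu_i>0\Rightarrow\bar u_i\in\mathcal U_i(\bar x).\tag{4.2}$$

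*Slater's condition* means that some $x^0\in C$ satisfies $G_j(x^0)<0$ for all $j$.

**Theorem 4.1.** *Let $C$ be compact and let Slater's condition hold. For every $w\in\mathbb R^l_+$ there are $0\le\mu\le w$ and $b\in\mathbb R^m_+$ with*

$$|\{i:\mu_i<w_i\}|+|\{j:b_j>0\}|\le n,\qquad|\{j:b_j>0\}|\le n-1,\tag{4.3}$$

*such that $\mathcal L_{\mu,b}$ has a saddle point. This point satisfies*

$$0\in\partial f_0(\bar x)+\sum_{i=1}^l\mu_i\partial f_i(\bar x,\bar u_i)+\sum_{j=1}^m\bar\lambda_j\partial g_j(\bar x,\bar v_j)+N(\bar x,C).\tag{4.4}$$

*Proof.* *Step 1: a penalized vector field.* Choose $\sigma>0$ with $G_j(x^0)\le-2\sigma$ for all $j$, and a cube $P\supset C$. Let $\Lambda>0$ bound the norms of all elements of $\partial f_0(p)$, $D_i(p)$ and $E_j(p)$ for $p\in P$. Fix $M$ with

$$M\sigma>\Lambda\Big(1+\sum_iw_i\Big)\operatorname{diam}C.\tag{4.5}$$

Take a $\delta$-triangulation of $P$ with $\Lambda\delta\le\sigma$, and apply Lemma 2.3 with $Q=l+m$ and $k=n$. At each vertex $p$, choose $a_{0p}\in\partial f_0(p)$, $a_{ip}\in D_i(p)$ and $c_{jp}\in E_j(p)$. Put $\chi_{jp}=1$ if $G_j(p)\ge0$, and $\chi_{jp}=0$ otherwise. Define the continuous field

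$$V(x)=\sum_p\beta_p(x)a_{0p}+\sum_{i=1}^lw_i\sum_p\pi_{ip}(x)a_{ip}+M\sum_{j=1}^m\sum_p\pi_{l+j,p}(x)\chi_{jp}c_{jp}.$$

Since $c_{jp}\in\partial G_j(p)$, the conditions $\chi_{jp}=1$ and $\|x-p\|\le\delta$ imply

$$\langle c_{jp},x-x^0\rangle\ge G_j(p)-G_j(x^0)-\Lambda\delta\ge\sigma.\tag{4.6}$$

Call constraint $j$ *marked on a simplex $S$* if $\chi_{jp}=1$ at every vertex of $S$, and let

$$Z=\{x\in C:\langle V(x),x-x^0\rangle\le0\}.$$

We claim that

$$x\in Z\cap S\ \text{ and }\ j\text{ is marked on }S\quad\Longrightarrow\quad t_{l+j}(x)<1.\tag{4.7}$$

By (4.6) and Lemma 2.3(i), every constraint contributes a nonnegative amount to $\langle V(x),x-x^0\rangle$. If $t_{l+j}(x)=1$, constraint $j$ contributes at least $M\sigma$. By (4.5), the whole inner product is then positive, contrary to $x\in Z$.

*Step 2: a solution at which fewer than $n$ constraints are marked.* Let $K_1$ be the union of the $n$-simplices on which at least $n$ constraints are marked, and let $K_0$ be the union of the other $n$-simplices. Inequality (4.6) cannot hold at $x=x^0$, so $x^0\notin K_1$.

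A point of $K_0\cap K_1$ belongs to two distinct $n$-simplices, hence to a simplex of smaller dimension. By (4.7) and Lemma 2.3(iv), it does not belong to $Z$. The closed sets $Z\cap K_0$ and $Z\cap K_1$ are therefore disjoint. Choose a continuous $\theta:C\to[0,1]$ equal to $1$ on the first and to $0$ on the second.

We use the cut-off argument familiar from the Leray–Schauder principle [12]. Let $\Pi$ be the projection onto $C$. By Brouwer's theorem, there is $x\in C$ with

$$x=x^0+\theta(x)(y-x^0),\qquad y:=\Pi(x-V(x)).$$

The projection inequality, tested at $x^0$, gives

$$\langle V(x),y-x^0\rangle\le\langle x-y,y-x^0\rangle=-(1-\theta(x))\|y-x^0\|^2\le0.$$

Multiplying by $\theta(x)$ shows that $x\in Z$. If $x\in K_1$, then $\theta(x)=0$ and $x=x^0$, which is impossible. Hence $x\in K_0\setminus K_1$, $\theta(x)=1$ and $x=y$. Writing $x^\delta$ for this point, we have

$$0\in V(x^\delta)+N(x^\delta,C).\tag{4.8}$$

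Fix an $n$-simplex $S^\delta$ containing $x^\delta$. At most $n-1$ constraints are marked on it.

*Step 3: passage to the limit.* By Lemma 2.3(iii) with $k=n$, each index has at most one positive $\pi_{ip}(x^\delta)$. Thus there are vertices $p_i,p'_j$ of $S^\delta$ such that

$$V(x^\delta)=a_0^\delta+\sum_i\mu_i^\delta a_{ip_i}+\sum_j\lambda_j^\delta c_{jp'_j},\qquad\mu_i^\delta=w_it_i(x^\delta),\quad\lambda_j^\delta=Mt_{l+j}(x^\delta)\chi_{jp'_j}.$$

Here $a_0^\delta$ is a convex combination of subgradients of $f_0$ at the $n+1$ vertices of $S^\delta$. All these quantities are bounded independently of $\delta$. Take a sequence $\delta\to0$ along which they converge, with $x^\delta\to\bar x$, $\mu^\delta\to\mu$ and $\lambda^\delta\to\bar\lambda$.

The graphs of $\partial f_0$, $D_i$ and $E_j$ are closed, and $\partial f_0(\bar x)$ is convex. Hence the limiting vectors lie in $\partial f_0(\bar x)$, $D_i(\bar x)$ and $E_j(\bar x)$, respectively. Therefore (4.8) gives (4.4) for some $\bar u_i\in\mathcal U_i(\bar x)$ and $\bar v_j\in\mathcal V_j(\bar x)$.

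Put $b_j=G_j(\bar x)^+$. If $\bar\lambda_j>0$, then $G_j(p'_j)\ge0$ for small $\delta$ in the sequence, so $G_j(\bar x)=b_j$. Thus (4.2) holds. The right inequality in (4.1) follows from (4.4) by convexity.

It remains to count the changes. For small $\delta$ in the sequence, every $j$ with $b_j>0$ is marked on $S^\delta$. There are at most $n-1$ such indices, and each has $t_{l+j}(x^\delta)<1$ by (4.7). Also, every $i$ with $\mu_i<w_i$ eventually has $t_i(x^\delta)<1$. Lemma 2.3(ii) bounds the total number by $n$. This proves (4.3). □

The following example shows that every maximal pair of counts allowed by (4.3) can be unavoidable.

**Example 4.2.** Let $0\le m\le n-1$, $l=n-m$, $C=[-2,2]^n$, $w=(1,\dots,1)$ and $f_0(x)=x_n$. Define

$$g_j=\psi(x_j,v_j)-x_n\quad(j\le m),\qquad f_i=\psi(x_{m+i},u_i)\quad(i<l),\qquad f_l=2\psi(x_n+1,u_l).$$

The point $e_n$ satisfies Slater's condition. Suppose that $\mathcal L_{\mu,b}$ has a saddle point for some $\mu\in\mathbb R^l_+$ and $b\in\mathbb R^m$. We show that all $l$ weights and all $m$ right-hand sides have been changed.

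Let $c$ be the gradient of the affine function $\mathcal L_{\mu,b}(\cdot;\bar u,\bar v,\bar\lambda)$. Since $\bar x$ minimizes this function on $C$, we have $c_d\bar x_d=-2|c_d|$ for all $d$. For $d<n$, (4.2) gives $c_d\bar x_d\ge0$, so $c_d=0$. Worst-case parameters have absolute value $1$, and therefore $\bar\lambda=0$ and $\mu_i=0$ for $i<l$.

Now $c_n=1+2\mu_l\bar u_l$. If $\bar x_n>-1$, then (4.2) gives $c_n\ge1$, which forces $\bar x_n=-2$, a contradiction. Hence $\bar x_n\le-1$, and $b_j\ge G_j(\bar x)\ge1$ for every $j$. Finally, if $\mu_l=1$, then $c_n$ has the sign of $\bar u_l=\pm1$, so $\bar x_n=-2\bar u_l$. This contradicts $\bar u_l(\bar x_n+1)\ge0$.

We turn to the vector saddle points of Gong and Yu. With $\mathbf 1=(1,\dots,1)\in\mathbb R^l$, the vector Lagrangian for the right-hand side $b$ is

$$L_b(x,v,\lambda)=\phi(x)+\sum_{j=1}^m\lambda_j\big(g_j(x,v_j)-b_j\big)\mathbf 1.$$

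**Definition 4.3** (see [11, Definition 4.1])**.** Let $\varepsilon\in\mathbb R^l_+$ and $\sqrt\varepsilon=(\sqrt{\varepsilon_1},\dots,\sqrt{\varepsilon_l})$. A point $(\bar x,\bar v,\bar\lambda)\in C\times\mathcal V\times\mathbb R^m_+$ is a *quasi $\varepsilon$-weak saddle point* of $L_b$ if

$$L_b(\bar x,v,\lambda)-\|\lambda-\bar\lambda\|\sqrt\varepsilon\le L_b(\bar x,\bar v,\bar\lambda),\qquad\forall v\in\mathcal V,\ \lambda\in\mathbb R^m_+,\tag{4.9}$$

$$L_b(x,\bar v,\bar\lambda)+\|x-\bar x\|\sqrt\varepsilon-L_b(\bar x,\bar v,\bar\lambda)\notin-\operatorname{int}\mathbb R^l_+,\qquad\forall x\in C.\tag{4.10}$$

**Theorem 4.4.** *Let $C$ be compact, $\mathcal F\ne\emptyset$, $m\ge1$ and $\varepsilon\in\mathbb R^l_+$. Suppose that Slater's condition holds or that all $\varepsilon_i$ are positive. Then for every $w\in\mathbb R^l_+$ with $\sum_iw_i=1$, there is $b\in\mathbb R^m_+$ with at most $n-1$ nonzero entries such that $L_b$ has a quasi $\varepsilon$-weak saddle point $(\bar x,\bar v,\bar\lambda)$ satisfying*

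$$\langle w,\phi(\bar x)\rangle\le\min_{x\in\mathcal F}\langle w,\phi(x)\rangle.$$

*Proof.* Put $\gamma=0$ if Slater's condition holds, and $\gamma=\min_i\sqrt{\varepsilon_i/m}>0$ otherwise. The functions $g_j-\gamma$ satisfy Slater's condition. Apply Theorem 4.1 to them, with $f_0=\langle w,\phi\rangle$ and with zero weights on $f_1,\dots,f_l$. We obtain $b\ge0$ with at most $n-1$ nonzero entries and a point $(\bar x,\bar v,\bar\lambda)$ such that

$$G_j(\bar x)-b_j\le\gamma,\qquad\bar\lambda_j\big(g_j(\bar x,\bar v_j)-b_j\big)=\gamma\bar\lambda_j,\qquad j=1,\dots,m,$$

and $\bar x$ minimizes $\langle w,L_b(\cdot,\bar v,\bar\lambda)\rangle$ on $C$.

By this minimality, the vector in (4.10) has nonnegative inner product with $w$, so (4.10) holds. For any $v$ and $\lambda$, the $i$th component of $L_b(\bar x,v,\lambda)-L_b(\bar x,\bar v,\bar\lambda)$ is at most

$$\gamma\sum_j(\lambda_j-\bar\lambda_j)\le\gamma\sqrt m\,\|\lambda-\bar\lambda\|\le\sqrt{\varepsilon_i}\,\|\lambda-\bar\lambda\|.$$

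This is (4.9). Finally, for $x\in\mathcal F$,

$$f_0(\bar x)\le f_0(x)+\sum_j\bar\lambda_j\big(g_j(x,\bar v_j)-b_j-\gamma\big)\le f_0(x).\qquad\square$$

If some $\phi_i$ is $\sqrt{\varepsilon_i}$-Lipschitz on $C$, then every $(\bar x,\bar v,0)$ with $\bar x\in\mathcal F$ trivially satisfies (4.9) and (4.10) for $b=0$. The next example shows that, for any Lipschitz constants outside this trivial range, all $n-1$ relaxations can be necessary.

**Example 4.5.** Let $n\ge2$, $m=n-1$, $\varepsilon\in\mathbb R^l_+$, and $\kappa_i>\sqrt{\varepsilon_i}$ for all $i$. Choose $T>0$ with $\varepsilon_i(1+n/T^2)<\kappa_i^2$ for all $i$, and choose $R>\sqrt{\varepsilon_1}$. Put

$$C=[-R,R]^n,\qquad f_i(x,u_i)=\kappa_ix_n,\qquad g_j(x,v_j)=T\psi(x_j,v_j)-x_n.$$

Slater's condition holds at $Re_n$. Let $(\bar x,\bar v,\bar\lambda)$ be a quasi $\varepsilon$-weak saddle point of $L_b$ for some $b\in\mathbb R^m$.

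In (4.9), take all $v_j$ to be worst-case scenarios at $\bar x$. The choice $\lambda=\bar\lambda$ shows that $\bar v_j\in\mathcal V_j(\bar x)$ whenever $\bar\lambda_j>0$. The choice $\lambda=\bar\lambda+e_j$ then gives $G_j(\bar x)-b_j\le\sqrt{\varepsilon_1}$.

Suppose that $\bar x_n>-R$. Define $z_n=-1$ and, for $j<n$, put $z_j=-\bar v_j/T$ if $\bar\lambda_j>0$ and $z_j=0$ otherwise. Then $\bar x+sz\in C$ for small $s>0$, and every term $\bar\lambda_jg_j(\cdot,\bar v_j)$ is constant in the direction $z$. At $x=\bar x+sz$, the $i$th component of the vector in (4.10) is

$$s\big(-\kappa_i+\sqrt{\varepsilon_i}\,\|z\|\big)<0,$$

a contradiction. Hence $\bar x_n=-R$, and $b_j\ge R-\sqrt{\varepsilon_1}>0$ for all $j=1,\dots,n-1$.

**Remark 4.6.** Under its concavity and closed convex cone assumptions, [11, Theorem 4.3] gives a quasi $\varepsilon$-weak saddle point of $L_0$ at every quasi-weak $\varepsilon$-efficient solution. Theorem 4.4 describes what remains for compact $C$ when these assumptions are removed. Positive tolerances replace Slater's condition, but Example 4.5 shows that nontrivial tolerances cannot reduce the worst-case number of relaxed constraints. The objectives behave differently, since by Theorem 3.3 the number of changed weights decreases gradually as the permitted residual grows.

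## 5 Conclusions

For compact robust convex programs without concavity in the uncertain parameters, the number of changes needed to obtain a one-scenario saddle point is bounded by the dimension of the decision variable. Lowering at most $k$ weights leaves the optimal residual $r_k$, which vanishes at $k=n$. Under Slater's condition, $n$ changes suffice for objectives and constraints together, with at most $n-1$ on the constraints. For feasible problems with positive tolerances, relaxing at most $n-1$ constraints gives a quasi $\varepsilon$-weak saddle point without a constraint qualification. All these bounds are attained. The proofs rest on Brouwer's theorem, and we do not know whether such saddle points can be computed in polynomial time.
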